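# ON THE PROBABILITY HIERARCHY FOR LEARNING NEARLY MINIMAL PROGRAMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A finite learner has *slack* $c$ if it must output a program for the target function that exceeds the minimal one by at most $c$. Kucevalovs, Krasts, Freivalds, and Zeugmann [1] gave a class learnable with probability $1/2$ without slack and with probability $2/3$ with a small slack. We ask at which success probabilities the power of such learners changes. For every slack these critical probabilities form a discrete, decidable set of rationals, and their number grows triply exponentially with $c$. More precisely, a rational with denominator $b$, bounded away from $0$ and $1$, becomes critical at slack $(1+o(1))\log\log\log b$. If every constant slack is admitted, then in some Gödel numbering any two probabilities give different learning power. This happens in no Kolmogorov numbering.

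Keywords: inductive inference; finite learning; nearly minimal programs; probabilistic strategies; probability hierarchy

## 1. Introduction

A learner that tosses coins and is allowed to fail can infer more than a deterministic one. A basic question about any learning model is at which success probabilities its power changes. Such probabilities are called *critical*.

For Gold's [2] learning of recursive functions in the limit, Pitt [3] showed that they are the numbers $1/n$. For finite learning, Freivalds [4] proved that those above $1/2$ are the numbers $n/(2n-1)$. Below $1/2$ the structure is much more complicated (cf. [5]). For finite learners that output only total programs, Ambainis [6], building on Kummer [7], described the critical probabilities by optimization problems on trees and showed that they have order type $\varepsilon_0$. Dense hierarchies are known for language learning under monotonicity constraints (cf. Meyer [8]).

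The simulations used for finite learning merge several programs into a new one. This is not possible if the result has to be a minimal or nearly minimal program, a requirement studied by Freivalds [9], Chen [10], and Freivalds and Jain [11], among others. In [1] nearly minimal finite learning was defined with an *additive* constant and combined with probabilistic strategies. Theorem 5 of [1] gives a class whose minimal programs are learnable with probability $1/2$ but not deterministically. By choosing among three consecutive programs, one learns nearly minimal programs for this class with probability $2/3$.

This suggests the following question, which to our knowledge has not been studied. *Which probabilities become critical when a slack $c$ is granted, and how much slack does a given probability need?*

Choosing uniformly among $c+1$ programs accounts for denominators up to $c+1$. In the present paper we show that the true range is triply exponential. In any interval $[\varepsilon,1-\varepsilon]$, *every* rational with denominator at most $2^{2^{2^{c-O(1)}}}$ is critical for slack $c$, and every critical probability is a rational with denominator at most $2^{2^{2^{c+O(\log c)}}}$.

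Our use of trees follows the approach of [6, 7], although the optimization problem is a different one. The lower bound uses the midpoint recursion of Savitch [12].

## 2. Notations and Definitions

For recursion theory we refer to Rogers [13]. We write $\mathbb N=\{0,1,2,\dots\}$, and $\mathcal R$ for the set of total recursive functions. Logarithms are to the base $2$, and $\exp_3(x)=2^{2^{2^x}}$. By $\mathrm{den}(p)$ we denote the denominator of a rational $p$ in lowest terms.

A *numbering* is a uniformly partial recursive sequence $\psi=(\psi_i)_{i\in\mathbb N}$, and $\min_\psi f$ is the least $i$ with $\psi_i=f$. A numbering $\varphi$ is a *Gödel numbering* if for every numbering $\psi$ there is an $h\in\mathcal R$ with $\psi_i=\varphi_{h(i)}$ for all $i$. It is a *Kolmogorov numbering* if one can always achieve $h(i)\le\gamma(i+1)$ for some $\gamma\in\mathbb N$ depending on $\psi$. Kolmogorov numberings exist (cf. [11]).

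### 2.1. *Probabilistic Learning of Nearly Minimal Programs*

A *strategy* reads $f(0),f(1),\dots$ and outputs at most one number. This is equivalent to the formulation by finite convergence used in [1]. A *probabilistic strategy* may also toss a fair coin. A program $i$ is *$c$-good* for $f$ with respect to $\psi$ if $\psi_i=f$ and $i\le\min_\psi f+c$.

**Definition 2.1 (cf. [1]).** Let $\mathcal U\subseteq\mathcal R$, $c\in\mathbb N$, and $0<p\le1$. We write $\mathcal U\in \mathit{NMF}^c_\psi\langle p\rangle$ if some probabilistic strategy outputs, on every $f\in\mathcal U$, a $c$-good program with probability at least $p$. The type $\mathit{NMF}^c_\psi$ is defined in the same way with deterministic strategies. Omitting $c$ means taking the union over all $c$.

Thus $\mathit{NMF}^0_\psi$ and $\mathit{NMF}_\psi$ are the types $\mathit{MIN}\text{-}\mathit{FIN}_\psi$ and $\mathit{NEARLY}\text{-}\mathit{MIN}\text{-}\mathit{FIN}_\psi$ of [1].

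**Definition 2.2.** A number $p\in(0,1]$ is *$c$-critical* if there are a Gödel numbering $\varphi$ and a class in $\mathit{NMF}^c_\varphi\langle p\rangle$ that belongs to $\mathit{NMF}^c_\varphi\langle q\rangle$ for no $q>p$.

### 2.2. *Demand Trees*

For $w\colon\mathbb N\to[0,\infty)$ and $A\subseteq\mathbb N$ we put $w(A)=\sum_{i\in A}w(i)$.

**Definition 2.3.** A *demand tree* $T$ is a finite rooted tree whose nodes carry finitely many nonempty finite subsets of $\mathbb N$, called *demands*. At least one node must carry a demand. The *width* of $T$ is the largest value of $\max K-\min K$ over all demands $K$. A *weighting* assigns to every node $t$ a function $w_t\colon\mathbb N\to[0,\infty)$ such that

(1) $w_t\le w_u$ whenever $u$ is a child of $t$, and

(2) $w_t(K)\ge1$ for every demand $K$ of $t$.

Its *cost* is $\max_t w_t(\mathbb N)$, and $\mathrm{val}(T)$ is the least cost of a weighting. We set
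$$V_c=\{1/\mathrm{val}(T)\mid T\text{ has width at most }c\}.$$

A demand should be thought of as a possible set of good programs. Condition (1) says that an output cannot be withdrawn. For example, a root demanding $\{0,1\}$ with two children demanding $\{0\}$ and $\{1\}$ has value $3/2$. So $2/3\in V_1$, whereas $V_0=\{1,1/2,1/3,\dots\}$.

Let $P_t$ be the union of the demands on the path from the root to $t$. We may always set $w_t$ to zero outside $P_t$. Hence $\mathrm{val}(T)$ is the optimum of a finite linear program, and it is attained by a rational weighting.

We use two classical results.

**Theorem 1.**

(1) (Helly [14]) A finite family of convex subsets of $\mathbb R^d$ with empty intersection has a subfamily of at most $d+1$ sets with empty intersection.

(2) (Presburger [15]) Every relation first-order definable in $(\mathbb N,+,<)$ is decidable.

## 3. Results

We first determine the critical probabilities and bound their denominators (cf. Theorem 2). Then we show that this bound is nearly attained (cf. Theorem 4). Finally, we look at probabilities close to $1$ (cf. Theorem 6).

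**Theorem 2.** Let $c\in\mathbb N$, and let $\varepsilon\in(0,1)$ be rational.

(1) The set $V_c\cap[\varepsilon,1]$ is finite and can be computed from $c$ and $\varepsilon$. Its members satisfy $\mathrm{den}(p)\le\exp_3(c+2\log(c+1)+O_\varepsilon(1))$.

(2) Let $0<p\le1$, and let $p^*$ be the least member of $V_c$ with $p^*\ge p$. Then $\mathit{NMF}^c_\psi\langle p\rangle=\mathit{NMF}^c_\psi\langle p^*\rangle$ for every numbering $\psi$.

(3) There is a Gödel numbering $\varphi$, independent of $c$, such that for every $p\in V_c$ some class in $\mathit{NMF}^c_\varphi\langle p\rangle$ belongs to $\mathit{NMF}_\varphi\langle q\rangle$ for no $q>p$. If this is required only for one $c$ and for $p\ge\varepsilon$, then $\varphi$ can be chosen to be a Kolmogorov numbering.

(4) The $c$-critical probabilities are exactly the members of $V_c$.

*Proof.* Parts I, II, and III show Assertions (1), (2), and (3), respectively. Assertion (4) is immediate from (2) and (3).

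**Part I.** Let $1/X\in V_c\cap[\varepsilon,1]$. A node with several demands can be replaced by a path without changing the value. So there are trees of width at most $c$ and value $X$ with at most one demand per node. Let $T$ be one with the fewest nodes. Every node other than the root carries a demand that occurs at none of its ancestors, since otherwise we could contract it into its parent.

Put $N=\lfloor1/\varepsilon\rfloor$, and fix an optimal weighting and a node $t$. If a demand on the path to $t$ has minimum $i$, then $w_t(\{i,\dots,i+c\})\ge1$. Within one residue class of $i$ modulo $c+1$ these intervals are disjoint. Hence at most $(c+1)N$ minima occur. Consequently, $T$ has depth at most $H=(c+1)N2^c$, and $|P_t|\le d=(c+1)^2N$.

Next we bound the number of children of an inner node $t$. We consider only weightings that vanish outside $P_s$ at every node $s$. For a child $u$ of $t$, let $T_u$ arise from $T$ by deleting the other children of $t$ together with their subtrees. Let $Q_u\subseteq\mathbb R^{P_t}$ be the set of all $w_t$ occurring in weightings of $T_u$ of cost less than $X$.

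The sets $Q_u$ are convex. Their intersection is empty, because a common point would allow us to glue together a weighting of $T$ of cost less than $X$. By Helly's theorem, at most $d+1$ of them already have empty intersection. Keeping only the corresponding children preserves the value $X$. By minimality, $t$ has at most $d+1$ children.

Thus $T$ has at most $(d+1)^{H+1}$ nodes. The linear program for $X$ has at most $W=(d+1)^{H+2}$ nonnegative variables, and all its data lie in $\{0,1,-1\}$. The optimum is attained at a vertex. By Cramer's rule, $X$ is a quotient of two integers of absolute value at most $W!\le2^{W^2}$. Since
$$\log W^2=2(H+2)\log(d+1)=O_\varepsilon\big((c+1)^2\,2^c\big),$$
the bound on the denominators follows, and so does finiteness.

Renumbering the points of $T$ consecutively in increasing order does not increase its width. So the set $V_c\cap[\varepsilon,1]$ can be found by inspecting a computable finite list of trees.

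**Part II.** We start with an observation.

($*$) *Suppose that an algorithm reading $f$ produces a finite nondecreasing sequence of functions $\mathbb N\to[0,1]$, each with sum at most $1$, whose values are multiples of a fixed $1/Q$. Then some probabilistic strategy outputs every $i$ with the probability given by the last function.*

Indeed, the strategy draws one of $Q$ tickets uniformly at random. It hands out tickets to numbers as their values grow, and it outputs the number that receives the drawn ticket.

Let $S$ witness $\mathcal U\in\mathit{NMF}^c_\psi\langle p\rangle$. By Part I we can choose $M$ so large that $g=\lfloor pM\rfloor-c-1$ is positive and $V_c\cap[g/M,p)=\emptyset$. While reading $f$, we approximate from below the probability $\pi(i)$ that $S$ outputs $i$. We build a word $x$ over $\mathbb N$ by appending $i$ once for each $j\ge1$ for which we discover $\pi(i)>j/M$. The length of $x$ never exceeds $M$, and $i$ is appended at least $M\pi(i)-1$ times. So for $f\in\mathcal U$ the $c$-good programs eventually fill at least $pM-c-1\ge g$ places of $x$.

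We reduce the infinitely many possible words to finitely many by the usual back-and-forth types. The *pattern* of a word records its length and, for any two places, whether their entries are equal and whether they differ by at most $c$. The *type* of a word of length $M$ is its pattern. The type of a shorter word is its pattern together with the set of types of its one-letter extensions. By downward induction on the length, there are finitely many types, and the words of each type form a set definable in $(\mathbb N,+,<)$. By Theorem 1 the type of a word is computable.

Define a finite tree $T$ of words. Its root is the empty word. A node of length less than $M$ has, for each type occurring among its one-letter extensions, one such extension as a child. A node demands every set $K$ of its entries that fills at least $g$ places and satisfies $\max K-\min K\le c$.

Counting occurrences and dividing by $g$ gives a weighting of cost at most $M/g$. Hence $1/\mathrm{val}(T)\ge g/M$. By the choice of $M$, this forces $1/\mathrm{val}(T)\ge p^*$. Fix an optimal rational weighting $w$ that vanishes outside the entries of each node.

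As $x$ grows, we walk down $T$ so that the current node $x'$ always has the same type as $x$. This is possible by the definition of types. We give the $k$th entry of $x$ the value $p^*w_{x'}(x'_k)$. Since the patterns agree, this is well defined. The values never decrease, and their sum is at most $1$. Eventually the $c$-good entries of $x$ correspond to a demand of $x'$, so their total value is at least $p^*$. By ($*$) we obtain $\mathcal U\in\mathit{NMF}^c_\psi\langle p^*\rangle$. The converse inclusion is trivial.

**Part III.** Let $\mathcal T$ be the set of all demand trees, or a nonempty finite set of them. List effectively all triples $(T,S,q)$, each infinitely often, where $T\in\mathcal T$, $S$ is a probabilistic strategy, and $q>1/\mathrm{val}(T)$ is rational. Fix a Kolmogorov numbering $\eta$.

The numbering $\varphi$ consists of consecutive segments $e=0,1,\dots$. Let $(T,S,q)$ be the $e$th triple, and let $\ell-1$ be the largest point in a demand of $T$. Segment $e$ contains, in this order,

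- the functions $\eta_i$ for $2^e-1\le i<2^{e+1}-1$,
- $2^{e+1}$ *blocks* of $\ell$ programs each, and
- $e$ programs for the nowhere defined function.

Then $\varphi$ is a Gödel numbering. If $\mathcal T$ is finite, then $\eta_i$ is placed at position $O(i+1)$, so $\varphi$ is a Kolmogorov numbering.

For a node $t$ and a rational vector $v$, call $(t,v)$ *hopeless* if the subtree rooted at $t$ has no weighting of cost at most $1/q$ with $w_t\ge v$. This property is decidable by linear programming, and it persists when $v$ grows. The pair consisting of the root and $0$ is hopeless.

For the block starting at index $o$ we define a function $f$. Let $f(0)=o$, and start at the root. At stage $n\ge1$, let $f(n)$ be the code of the current node $t$. For $i<\ell$, let $v(i)$ be $1/q$ times the probability that $S$ outputs $o+i$ within $n$ steps, reading only $f(0),\dots,f(n)$. We distinguish two cases.

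(A) Some demand $K$ of $t$ has $v(K)<1$. Take the first such $K$, and make $\varphi_{o+i}$ agree with $f$ on $\{0,\dots,n\}$ for all $i\in K$.

(B) Otherwise, move to a child $u$ for which $(u,v)$ is hopeless.

By induction, $(t,v)$ is always hopeless. In Case (B) the required child exists. For otherwise $w_t=v$, which has sum at most $1/q$, could be combined with weightings of the subtrees at the children, if any, and $(t,v)$ would not be hopeless.

Since $T$ is finite and $v$ is nondecreasing, from some stage on Case (A) applies with fixed $t$ and $K$. The programs $o+i$ with $i\in K$ then compute $f$, and all other programs of the block have finite domain. On $f$, the strategy $S$ outputs a member of $o+K$ with probability at most $q$.

Functions of different blocks differ at $0$. Segments $0,\dots,e$ contain only $2^{e+1}-1$ programs taken from $\eta$. So some block of segment $e$ has a function $f_e$ computed by none of them. All $e$-good programs for $f_e$ lie in $o+K$. If $T$ has width at most $c$, then all members of $o+K$ are $c$-good.

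Let $\mathcal U_T$ consist of all $f_e$ whose triple begins with $T$, and put $p=1/\mathrm{val}(T)$. Fix an optimal rational weighting $w$. On reading the code of $t$, give $f(0)+i$ the value $p\,w_t(i)$. By ($*$), $\mathcal U_T\in\mathit{NMF}^c_\varphi\langle p\rangle$.

Suppose that $S$ learns $\mathcal U_T$ with some slack $c'$ and probability $q'>p$. Choose a rational $q\in(p,q')$ and an $e\ge c'$ whose triple is $(T,S,q)$. Then $S$ succeeds on $f_e$ with probability at most $q$, a contradiction. For the second statement of (3), let $\mathcal T$ contain one tree of width at most $c$ for each member of $V_c\cap[\varepsilon,1]$. □

A single node demanding all $a$-element subsets of $\{0,\dots,b-1\}$ has value $b/a$, by averaging. So every rational $a/b\in(0,1]$ is $(b-1)$-critical, and Assertion (3) gives the following.

**Corollary 3.** There is a Gödel numbering $\varphi$ such that $\mathit{NMF}_\varphi\langle q\rangle\subsetneq\mathit{NMF}_\varphi\langle p\rangle$ for all reals $0<p<q\le1$.

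Our main result is that a far smaller slack than $b-1$ suffices.

**Theorem 4.** For every $\varepsilon\in(0,1/2)$ there is a $c_\varepsilon\in\mathbb N$ such that, for all $m\in\mathbb N$, every rational $p\in[\varepsilon,1-\varepsilon]$ with $\mathrm{den}(p)\le\exp_3(m)$ is $(m+c_\varepsilon)$-critical.

*Proof.* By Theorem 2 it suffices to construct a tree of value $1/p$ on $m+O_\varepsilon(1)$ consecutive points. There are four parts. We describe $p$ by a long system of inequalities with small coefficients, and we build a tree that checks this system. Then we exhibit a weighting of cost $1/p$, and we show that there is no cheaper one.

The three exponentials arise as follows. About $m$ points form a clock that allows a few other points to be overwritten about $2^m$ times along a path. Bisection to this depth checks $2^{2^m}$ inequalities, and each of them handles one digit.

We fix the constants
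$$\kappa=\lceil2/\varepsilon\rceil,\qquad J=2^{22}\kappa^2,\qquad D=\kappa(J+132).$$
Write $D/p=r+\zeta$ with $r\in\mathbb N$ and $0\le\zeta<1$. Then $D\le r\le D/\varepsilon$ and $D\le(1-\varepsilon)(r+1)$. Since $\varepsilon r\ge2$, we obtain
$$r-D\ \ge\ \varepsilon r-1\ \ge\ r/\kappa\ \ge\ J+132. \tag{1}$$
Throughout the proof all weights are multiplied by $D$. So a demand requires weight $D$, and the least cost has to be $r+\zeta$.

**Part I.** Let $\beta$ be the numerator of $p$. Write $J\zeta=h+\alpha/\beta$ with integers $0\le h<J$ and $0\le\alpha<\beta$. Choose $L$ with $4^{L-1}\le\beta<4^L$; then $L\le2^{2^m}$. Write $\alpha=\sum_{i=1}^L\alpha_i4^{L-i}$ and $\beta=\sum_{i=1}^L\beta_i4^{L-i}$ with digits in $\{0,1,2,3\}$. Consider the following system in the unknowns $\xi$ and $v_i=(s_i,y_i,u_i)$, $0\le i\le L$.

$$\begin{aligned}
(I_0)\quad& s_0\le0,\qquad 64y_0\le\xi-h,\qquad 64u_0\ge1;\\
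(I_i)\quad& 2y_i\le y_{i-1},\qquad 2u_i\ge u_{i-1},\qquad s_i\le2s_{i-1}+\beta_iy_i-\alpha_iu_i\qquad(1\le i\le L);\\
(I_{L+1})\quad& s_L\ge0.
\end{aligned}$$

*Claim 1. For $\xi=J\zeta$ there is a solution with equality everywhere in which the entries of $v_i$ have absolute value at most $2^{-i}/64$.*

Put $\rho=\alpha/\beta$ and
$$u_i=\frac{2^{-i}}{64},\qquad y_i=\rho u_i,\qquad s_i=\frac{2^i}{64}\sum_{j=1}^{i}4^{-j}(\beta_j\rho-\alpha_j).$$
The sum vanishes for $i=L$, so all relations hold with equality. It also follows that the sum up to $i$ is the negative of the remaining tail, whose absolute value is at most $3\sum_{j>i}4^{-j}=4^{-i}$. This proves Claim 1.

*Claim 2. If every inequality is violated by at most $\delta\ge0$, then $\xi\ge J\zeta-2304\,\delta$.*

Put $\rho'=\xi-h$. By induction, $y_i\le2^{-i}\rho'/64+\delta$ and $u_i\ge2^{-i}/64-\delta$. Hence
$$s_i\le2s_{i-1}+2^{-i}(\beta_i\rho'-\alpha_i)/64+7\delta.$$
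Multiplying by $2^{-i}$ and summing gives
$$-\delta\le2^{-L}s_L\le\frac{\beta\rho'-\alpha}{64\cdot4^L}+8\delta.$$
Since $4^L\le4\beta$, we get $\rho'\ge\alpha/\beta-9\cdot256\,\delta$. This proves Claim 2.

**Part II.** The points are one special point $z$ and the members of $r$ disjoint *groups*. The groups are

- the *clock* $B$, with $m+5$ points;
- three *slots*, each with five points $x_0,\dots,x_4$;
- 128 *copy pairs* $\{a_j,\bar a_j\}$;
- $J$ pairs $Z_j=\{z_j,\bar z_j\}$;
- $r-J-132$ groups consisting of a single *ballast* point.

There are at most $m+5r+1$ points, so the width is at most $m+5D/\varepsilon$. We put $Z=\{z_1,\dots,z_J\}$. The weight of $Z$ will represent $\xi$. The triples $v_i$ will be represented by *contents* of slots, where the content of a slot under $w$ is
$$\big(w(x_1)-w(x_0),\ w(x_2)-w(x_0),\ w(x_3)-w(x_0)\big).$$

By (1) there are at least $D$ ballast points. For a set $A$ of other points and an integer $0\le j\le D$, we write $[A\ge j]$ for the demand consisting of $A$ and the first $D-j$ ballast points.

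The points of the clock have the *nominal weights* $2^{-1},2^{-2},\dots,2^{-m-4},2^{-m-4}$, whose sum is $1$. For each multiple $\tau\in[0,1]$ of $2^{-m-4}$ we fix a set $B_\tau\subseteq B$ of nominal weight $\tau$.

*The shape of the tree.* The root has one child, which *writes* the index $0$ into the first slot. This node has one child, which writes $L$ into the second slot. Below it we attach the forest $F(0,L)$. If $i<i'$ currently occupy two slots, then $F(i,i')$ is defined as follows.

If $i'\ge i+2$, then $F(i,i')$ is a tree whose root writes $i''=\lfloor(i+i')/2\rfloor$ into the remaining slot, replacing any previous occupant. Below this node hang $F(i,i'')$ and $F(i'',i')$.

The forest $F(i,i+1)$ consists of one leaf for each inequality of $(I_{i+1})$. It has further leaves for the inequalities of $(I_0)$ if $i=0$, and for $(I_{L+1})$ if $i+1=L$.

Every index $0,\dots,L$ is written at exactly one node. Every path contains at most $2+\lceil\log L\rceil\le2^{m+2}$ writing nodes.

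*The demands of the inner nodes.* The root demands $[Z_1\cup\dots\cup Z_J\ge J]$. Let $\omega_i$ be $2^{-i}/8$ rounded up to a multiple of $2^{-m-4}$, and put
$$\tau_i=\omega_i+2\sum_j\omega_j,$$
where $j$ ranges over the indices written strictly above the node writing $i$. These indices are distinct, so $\tau_i\le2(1/4+2^{m+2}2^{-m-4})=1$. The node that writes $i$ into the slot $\{x_0,\dots,x_4\}$ demands
$$[\{x_0,x_1,x_2,x_3\}\cup(B\setminus B_{\tau_i})\ge1]. \tag{2}$$

*The demands of the leaves.* A leaf of $F(i,i+1)$ carries four kinds of demands.

(a) Every union of $D$ groups.

(b) For each $j\le J$, every union of $\{z,\bar z_j\}$ with $D-1$ groups other than $Z_j$.

(c) For $j\in\{i,i+1\}$, the demand $[\{x_4\}\cup B_{\tau_j}\ge1]$, where $x_4$ belongs to the slot occupied by $j$.

(d) The following demands, which test the inequality belonging to the leaf.

In this inequality, substitute $w(Z)$ for $\xi$, and the contents of the two slots for $v_i$ and $v_{i+1}$. Repeating terms according to their coefficients, we obtain
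$$\sum_{j=1}^k\pm\, w(x^{(j)})+w(Z')\ge g. \tag{3}$$
Here $k\le128$, the $x^{(j)}$ are points of slots, $Z'$ is $Z$ or empty, and $g\in\{0,1,h\}$. For a positive term let $A_j=\{x^{(j)}\}$. For a negative term let $A_j$ consist of the other four points of the slot of $x^{(j)}$. Let $g'$ be $g$ plus the number of negative terms, so that $0\le g'\le D$. The demands (d) are
$$[A_j\cup\{\bar a_j\}\ge1]\quad(1\le j\le k)\qquad\text{and}\qquad[\{a_1,\dots,a_k\}\cup Z'\ge g'].$$

**Part III.** We define a weighting of cost $r+\zeta$. At the root, every ballast point gets weight $1$, the clock gets its nominal weights, every $z_j$ gets $\zeta$, and every $\bar z_j$ gets $1-\zeta$. All other points get $0$. From now on $[A\ge j]$ is met precisely if $w(A)\ge j$. In particular, the demand of the root is met.

At the node writing $i$, we choose the weights of $x_0,\dots,x_3$ so that their sum is $\tau_i$ and the content is the triple $v_i$ of Claim 1. That is, $w(x_0)=(\tau_i-s_i-y_i-u_i)/4$. This meets (2).

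Each of the four weights differs from $\tau_i/4$ by at most $2\cdot2^{-i}/64\le\omega_i/4$. So they lie in the interval $[(\tau_i-\omega_i)/4,(\tau_i+\omega_i)/4]$. Along any path, the first of these intervals begins at $0$, and each later one begins where its predecessor ends. Therefore the weights are nonnegative, and overwriting a slot never decreases a weight.

At a leaf we raise the point $x_4$ of each slot until the slot has weight $1$. We put $w(a_j)=w(A_j)$ for $j\le k$, and complete every copy pair to weight $1$ on $\bar a_j$. Finally, we put $w(z)=\zeta$.

Now every group and every set $\{z,\bar z_j\}$ has weight $1$, so (a) and (b) are met. The demands (c) are met since $w(x_4)=1-\tau_j$. The first $k$ demands of (d) hold by construction. The last one is equivalent to (3), which holds by Claim 1. The cost is $r+\zeta$.

**Part IV.** Let $w$ be any weighting. For a leaf $t$, let $r+\sigma_t$ be the total weight of all groups at $t$. Put $\sigma=\max_t\sigma_t$ and $\Delta=\kappa\sigma$. We show that the excess $\sigma$ costs at least as much as it can save on the point $z$.

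Averaging the demands (a) shows that, at a leaf, any $j\ge D$ groups have weight at least $j$. So $\sigma\ge0$, and any $j\le r-D$ groups have weight at most $j+\sigma$. By (1), every collection of groups splits into at most $\kappa$ collections of at most $r-D$ groups. Since weights only grow along a path, the following holds at every node.

(F1) Any $j$ groups have weight at most $j+\Delta$.

Applying (F1) to ballast points gives a second fact.

(F2) If $t$ demands $[A\ge j]$, then $w_t(A)\ge j-\Delta$.

Fix a leaf $t$ of $F(i,i+1)$. By (F1), (F2), and (d), we have $w_t(a_j)\le w_t(A_j)+2\Delta$. Hence
$$\sum_{j\le k}w_t(A_j)+w_t(Z')\ge g'-257\Delta.$$
For a negative term, (F1) gives $w_t(A_j)-1\le-w_t(x^{(j)})+\Delta$. Thus $w_t$ violates (3) by at most $385\Delta$.

Next we compare $w_t$ with the weights at the time of writing. Let $j\in\{i,i+1\}$, and let $A=\{x_0,\dots,x_3\}\cup(B\setminus B_{\tau_j})$ be formed with the slot occupied by $j$. At the node writing $j$, the set $A$ has weight at least $1-\Delta$. At $t$, the slot and the clock together have weight at most $2+\Delta$. By (c), the complement of $A$ in their union has weight at least $1-\Delta$. So $w_t(A)\le1+2\Delta$, and none of $x_0,\dots,x_3$ has gained more than $3\Delta$ since $j$ was written.

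Similarly, $Z_1\cup\dots\cup Z_J$ has weight at least $J-\Delta$ at the root and at most $J+\Delta$ at $t$. So $Z$ has gained at most $2\Delta$.

Now let $\xi$ be the weight of $Z$ at the root. Let $v_j$ be the content of the slot of $j$ at the unique node writing $j$. These values do not depend on a leaf, and every inequality of the system is tested at some leaf. Hence each inequality is violated by at most $(385+3\cdot128+2)\Delta=771\Delta$. By Claim 2,
$$\xi\ge J\zeta-2^{21}\Delta. \tag{4}$$

Finally, take a leaf $t$ with $\sigma_t=\sigma$, and put $\theta=(D-1)/(r-1)$. Averaging the demands (b) for a fixed $j$ yields
$$w_t(z)+w_t(Z_j)-w_t(z_j)+\theta\big(r+\sigma-w_t(Z_j)\big)\ge D.$$
Since $\theta(r-1)=D-1$, this is equivalent to
$$w_t(z)\ge w_t(z_j)-\theta\sigma-(1-\theta)\big(w_t(Z_j)-1\big).$$
We average over $j$ and use (F1), (4), and $w_t(Z)\ge\xi$. This gives
$$w_t(z)\ \ge\ \zeta-\theta\sigma-\frac{(2^{21}+1)\Delta}{J}\ \ge\ \zeta-\theta\sigma-\frac{\sigma}{\kappa}.$$
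By (1) we have $1-\theta\ge1/\kappa$. So $w_t(z)\ge\zeta-\sigma$, and the total weight at $t$ is at least $r+\zeta$. □

For rational $p\in(0,1]$, let $c(p)$ be the least $c$ for which $p$ is $c$-critical. Since $V_c\subseteq V_{c+1}$, it remains critical for all larger slacks. Theorems 2 and 4 answer our question.

**Corollary 5.** Let $\varepsilon\in(0,1/2)$.

(1) If $p\in[\varepsilon,1-\varepsilon]$ is rational, $\mathrm{den}(p)\ge16$, and $\lambda=\log\log\log\mathrm{den}(p)$, then
$$\lambda-2\log(\lambda+1)-O_\varepsilon(1)\ \le\ c(p)\ \le\ \lambda+O_\varepsilon(1).$$

(2) For large $c$, the number of $c$-critical probabilities in $[\varepsilon,1-\varepsilon]$ lies between $\exp_3(c-O_\varepsilon(1))$ and $\exp_3(c+2\log c+O_\varepsilon(1))$.

The next theorem shows that the dependence on $\varepsilon$ cannot be dropped, since it gives $c\big((b-1)/b\big)=b-2$ for all $b\ge2$. It also shows that the numbering in Corollary 3 cannot be a Kolmogorov numbering.

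**Theorem 6.**

(1) The probability $(c+1)/(c+2)$ is $c$-critical. For all larger $p$ and all numberings $\psi$ we have $\mathit{NMF}^c_\psi\langle p\rangle=\mathit{NMF}^c_\psi$.

(2) For every Kolmogorov numbering $\varphi$ there is a $p_0<1$ such that $\mathit{NMF}_\varphi\langle p\rangle=\mathit{NMF}_\varphi$ for all $p>p_0$.

*Proof.* **Part I.** Suppose that $f$ has at most $s$ good programs and that $S$ succeeds on $f$ with probability exceeding $s/(s+1)$. Then some good program is output with probability exceeding $1/(s+1)$, and every number output with such a probability is good. A deterministic strategy can search for such a number. Taking $s=c+1$ proves the second statement of (1).

We already know that $1/2\in V_0$. For $c\ge1$, let the root demand $K=\{0,\dots,c\}$, and let it have one child demanding $K\setminus\{i\}$ for each $i\in K$. Some $i$ has weight at least $1/(c+1)$ at the root, so the cost is at least $1+1/(c+1)$. Uniform weights at the root attain this bound. Assertion (1) is shown.

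**Part II.** We show that there is a constant $s$ such that every $f\in\mathcal R$ with $\mu=\min_\varphi f\ge1$ has at most $s$ programs not exceeding $2\mu$. This adapts Chaitin's [16] argument for short descriptions of strings.

For $2l\le j$, let $W_{j,l}$ be the set of nonempty finite sequences that are initial segments of at least $4^l$ of $\varphi_0,\dots,\varphi_{2^j-1}$. It contains at most $2^{j-2l}$ pairwise incomparable sequences. Enumerate $W_{j,l}$ so that every sequence comes after its proper initial segments, and keep one program for each currently maximal sequence. If a new sequence prolongs a maximal one, extend that program. Otherwise start a new program. At most $2^{j-2l}$ programs are started. So every function whose initial segments all lie in $W_{j,l}$ is eventually followed, and hence computed, by one of them.

List these families of $2^{j-2l}$ programs in order of increasing $j-l$. This yields a numbering in which the family for $(j,l)$ has indices below $2^{j-l+2}$. Let $\gamma$ be the constant of its translation into $\varphi$.

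Suppose that $f$ has $4^l$ programs not exceeding $2\mu$, and choose $j$ with $2\mu<2^j\le4\mu$. Then $\mu\le\gamma2^{j-l+2}\le16\gamma\mu2^{-l}$, so $2^l\le16\gamma$. Thus $s=1024\gamma^2$ suffices.

Put $p_0=s/(s+1)$, and let $S$ witness $\mathcal U\in\mathit{NMF}^c_\varphi\langle p\rangle$ with $p>p_0$. The deterministic strategy of Part I learns every $f\in\mathcal U$ with $\min_\varphi f>c$. Each of the finitely many other $f\in\mathcal U$ has an initial segment on which $S$ already outputs programs for $f$ with probability exceeding $1/2$. No other member of $\mathcal U$ shares this segment. So these functions can be handled first by a finite table, and $\mathcal U\in\mathit{NMF}^c_\varphi$. □

## 4. Conclusions and Open Problems

We have determined the critical probabilities for finite learning of programs that are minimal up to an additive constant. Without slack they are the numbers $1/n$. Every fixed slack gives a discrete and decidable hierarchy, but the number of its levels is triply exponential in the slack. With arbitrary constant slack, every real probability can give its own learning type.

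It remains open whether the term $2\log(\lambda+1)$ in Corollary 5 can be removed. We have also not optimized the constant $c_\varepsilon=O(\varepsilon^{-4})$ of Theorem 4, and explicit descriptions of $V_c$ for small $c$ would be welcome.

The strategies obtained from ($*$) choose uniformly among finitely many deterministic strategies. So with slack $c$ every probabilistic learner can be replaced by a finite team with at least the same success ratio. We do not know the least size of such a team.

Finally, a Kolmogorov numbering can realize any finite set of critical probabilities, yet its hierarchy always collapses near $1$. It would be interesting to know whether a single Kolmogorov numbering $\varphi$ can have infinitely many different types $\mathit{NMF}_\varphi\langle p\rangle$ with $p>1/2$.
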